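# The cost of an unknown error distribution in regression is the risk of estimating its score

Claude

*Autonomous unpublished manuscript*

## Abstract

To first order, regression coefficients can be estimated as accurately with an unknown error density as with a known one. This paper determines what is lost at the next order. First, I show that every regression estimator yields an estimator of the error score whose relative risk is essentially no larger than its own relative excess over the Cramér–Rao bound. Next, I show how to turn any score estimator into a regression estimator whose excess risk is essentially no larger than that score risk. Both conversions have leading constant one and hold simultaneously for all finite-variance densities with slightly more smoothness than finite Fisher information requires. As a consequence, the minimax number of observations lost is obtained with its exact constant for Sobolev neighborhoods. For normal location mixtures with bounded means, this number is of order $(\log n/\log\log n)^2$.

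## 1 Introduction

Least squares can be improved when regression errors are not normal, and the improvement depends on the score $\psi=-f'/f$ of the error density $f$. Kim (2023) compared two ways of estimating this function, a fitted parametric family and a kernel density estimate. That paper ends by asking how many observations the nonparametric route needs.

First-order theory cannot answer this question. Following Stein (1956), Stone (1975) and Bickel (1982) constructed estimators whose limiting variance is the same as if $f$ were known. Klaassen (1987) proved that such a construction requires a consistent estimator of the influence function, but this statement has no rates or constants. The natural quantitative measure is the deficiency of Hodges and Lehmann (1970), that is, the number of observations lost.

Several authors have studied second-order terms. Mammen and Park (1997) and Linton and Xiao (2001) derived expansions for particular kernel-based adaptive estimators. Golubev and Härdle (2000) obtained second-order minimax bounds in a partially linear model. Dalalyan, Golubev and Tsybakov (2006) obtained them for the shift of a signal in Gaussian white noise, and Dalalyan (2007) adapted to the unknown smoothness of that signal. The white-noise results are the closest to this paper. There, over a Sobolev neighborhood, the second-order term is Pinsker's risk for the derivative of the signal, and the proofs use Gaussian priors and linear filters. More recently, Feng et al. (2024) connected first-order variance with score matching, and Compton and Valiant (2025) studied finite-sample adaptation up to logarithmic factors. For independent observations with an unknown error density, I know of no sharp second-order bound over all estimators.

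I prove that second-order estimation of the coefficients and first-order estimation of the score have the same attainable risk functions, up to a factor arbitrarily close to one and a small additive term. The result needs no ellipsoid, convexity or entropy condition on the family of densities, and no stability or smoothness of the score estimator.

Section 2 gives a finite-sample lower bound. Section 3 gives the matching estimator and the equivalence theorem. Section 4 computes the number of observations lost for several families of errors, and Section 5 discusses the scope of the results. All proofs are in the Supporting Information.

## 2 Semiparametric regression models

We observe $n$ independent copies of $(X,Y)$, where
$$
Y=X^{T}\beta+\epsilon,\qquad \beta\in\Theta=[-1,1]^k,\qquad E X=0,\qquad E XX^{T}=\mathrm{Id}.
\tag{1}
$$
The error $\epsilon$ is independent of $X$ and has an absolutely continuous density $f$. Its mean is unrestricted, so an intercept is part of $f$. Write $\psi=-f'/f$, with $\psi=0$ where $f=0$, and assume that $I=I(f)=E\psi^2(\epsilon)$ is finite.

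The notation $E[U;A]$ means $E[U1_A]$. The norm of $L^2(\mathbb R)$ is $\|\cdot\|$, and $H^s$ is the usual Sobolev space.

### 2.1 Risks for the coefficients and for the score

The *excess risk* of a regression estimator is
$$
D_n(\hat\beta,f)=\sup_{\beta\in\Theta}\frac{nI}{k}\,E_{\beta,f}|\hat\beta-\beta|^2-1 .
$$
Its maximal mean squared error equals the known-density Cramér–Rao bound for $n/(1+D_n)$ observations. When $D_n\to0$, about $nD_n$ observations are therefore lost.

A *score estimator* $\hat\psi$ is a function computed from $n-1$ directly observed errors. Its relative risk is
$$
R_n(\hat\psi,f)=\frac1I\,E\int(\hat\psi-\psi)^2f .
$$

A third risk connects these two. Put $\boldsymbol\epsilon=(\epsilon_i)_{i\le n}$, $\boldsymbol\psi=(\psi(\epsilon_i))_{i\le n}$ and $\|x\|_n^2=n^{-1}\sum x_i^2$. For a measurable map $a:\mathbb R^n\to\mathbb R^n$, the risk for the influence function is
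$$
r_n(a,f)=I\,E\|a(\boldsymbol\epsilon)-\boldsymbol\psi/I\|_n^2 .
$$

### 2.2 Second-order efficiency bound

**Theorem 1.** *For every $n$, $k$ and every estimator $\hat\beta$ in model (1), there is a map $a$, not depending on $f$, such that*
$$
D_n(\hat\beta,f)\ \ge\ r_n(a,f)-\frac{\pi^2}{nI(f)}
$$
*for every density $f$ with finite Fisher information.*

The proof, in S1, projects $\hat\beta-\beta$ onto the covariates while holding all the errors fixed. The result is a quantitative form of the necessity theorem of Klaassen (1987).

## 3 Estimation

From now on $k$ is fixed and $|X|\le B$. For $0<\alpha\le1$, let $\mathcal S=\mathcal S(\alpha,B)$ be the set of densities for which $q=\sqrt f\in H^1$ and
$$
\operatorname{Var}(\epsilon)\le B,\qquad \|q'(\cdot+u)-q'\|\le B|u|^\alpha\quad(u\in\mathbb R).
\tag{2}
$$
Finite Fisher information already implies $\|q'(\cdot+u)-q'\|\to0$ as $u\to0$, and (2) only adds a rate. The densities may be skewed, multimodal, heavy-tailed or compactly supported. For $\alpha=1$, the second condition says $\|q''\|\le B$.

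Unless stated otherwise, constants $C$ depend only on $\alpha,B,k$ and the tolerances $\eta,\kappa$ in use.

### 3.1 An averaged one-step estimator

Let $S=n^{-1/2}\sum X_i\psi(\epsilon_i)$. Equivariance and invariance refer to the transformations $Y_i\mapsto Y_i+X_i^{T}b$. We need a pilot that is accurate to first order.

**Proposition 1.** *There is an event $\mathcal E$, determined by the covariates, with $P(\mathcal E^c)\le Ce^{-n/C}$. On $\mathcal E$ there are an equivariant estimator $\tilde\beta$ and an invariant estimator $\hat I\in[1/B,4(B+2)^2]$ with the following property. For every $\kappa\in(0,1)$ and $f\in\mathcal S$, the vector $d=\sqrt n(\tilde\beta-\beta)-S/I$ satisfies*
$$
E\big[1+|d|^2;\ \mathcal E\cap\{|d|>\kappa\ \text{ or }\ |\hat I/I-1|>\kappa\}\big]\le Cn^{-\alpha}.
$$

S3 constructs the pilot from a kernel density estimate. Given any measurable $a:\mathbb R^n\to\mathbb R^n$ and $M\ge1$, put $\tilde z=\sqrt n\tilde\beta$ and proceed as follows.

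(a) For $z\in\mathbb R^k$, form the residuals $e_i(z)=Y_i-X_i^{T}z/\sqrt n$ and the correction
$$
T(z)=n^{-1/2}\sum_i X_i\,a_i\{e(z)\}.
$$

(b) Let $V(z)$ be the projection of $z+T(z)$ onto the closed unit ball centered at $\tilde z$.

(c) Let $w$ be the density of $N(\tilde z,\mathrm{Id}/\hat I)$ conditioned on $|z-\tilde z|\le M$, and set
$$
\hat\beta_a=n^{-1/2}\int V(z)w(z)\,dz .
$$

On $\mathcal E^c$, set $\hat\beta_a=0$.

**Theorem 2.** *For every $\eta>0$ there are $M$ and $C$ such that, for all $n$, all maps $a$ and all $f\in\mathcal S$,*
$$
D_n(\hat\beta_a,f)\le(1+\eta)\,r_n(a,f)+Cn^{-\alpha}.
$$

The proof is in S4. The difficulty is that $r_n$ describes $a$ at the true errors, whereas $a$ is applied to residuals. Le Cam's discretization of the pilot handles this at first order through contiguity, but it does not preserve the size of a risk. Here $w$ approximates the posterior density that we would use if $f$ were known. It cancels the likelihood ratio in the change of measure, which gives the constant one.

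### 3.2 Equivalence with score estimation

**Proposition 2.** *Fix $\eta>0$. For every map $a$ there is a score estimator with $R_n\le(1+\eta)r_n+Cn^{-\alpha}$ throughout $\mathcal S$. For every score estimator there is a map $a$ with $r_n\le(1+\eta)R_n+Cn^{-\alpha}$ throughout $\mathcal S$.*

This is proved in S5. Since $I\ge1/B$ on $\mathcal S$, combining it with Theorems 1 and 2 gives the main result.

**Theorem 3.** *For every $\eta>0$ there is $C$ such that the following statements hold for all $n$.*

*(i) For every regression estimator $\hat\beta$ there is a score estimator $\hat\psi$ with*
$$
R_n(\hat\psi,f)\le(1+\eta)D_n(\hat\beta,f)+Cn^{-\alpha}\qquad\text{for all }f\in\mathcal S .
$$

*(ii) For every score estimator $\hat\psi$ there is a regression estimator $\hat\beta$ with*
$$
D_n(\hat\beta,f)\le(1+\eta)R_n(\hat\psi,f)+Cn^{-\alpha}\qquad\text{for all }f\in\mathcal S .
$$

*In particular, let $\mathcal F_n$ be arbitrary nonempty subsets of $\mathcal S$, and put*
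$$
D_n^*=\inf_{\hat\beta}\sup_{f\in\mathcal F_n}D_n(\hat\beta,f),\qquad
R_n^*=\inf_{\hat\psi}\sup_{f\in\mathcal F_n}R_n(\hat\psi,f).
$$
*If $n^\alpha R_n^*\to\infty$, then $D_n^*/R_n^*\to1$. If $R_n^*=O(n^{-\alpha})$, then $D_n^*=O(n^{-\alpha})$.*

For $\alpha=1$, the additive term amounts to a bounded number of observations. Thus, whenever $nR_n^*$ diverges, it is asymptotically the minimax number of observations lost.

## 4 The number of observations lost

### 4.1 Nonparametric families of errors

Let $f_0$ have finite variance and satisfy $\sqrt{f_0}\in H^2$. Suppose that it is smooth and positive on a neighborhood of $[0,L]$. For an integer $s\ge2$ and $Q>0$, let $\mathcal F_n$ consist of the densities
$$
f=f_0+\sqrt{f_0}\,h,\qquad h\in H^s,\quad \operatorname{supp}h\subset[0,L],\quad \|h^{(s)}\|^2\le Q,\quad \|h\|\le1/\log n .
$$

**Theorem 4.** *For these families, as $n\to\infty$,*
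$$
nD_n^*\sim\frac{(s-1)L}{3\pi(s+2)I(f_0)}
\left\{\frac{\pi(s+2)(2s+1)Q\,n}{(s-1)L}\right\}^{3/(2s+1)} .
$$

This is the counterpart, for an unknown error density, of the white-noise theorem of Dalalyan, Golubev and Tsybakov (2006). S6 derives it from Theorem 3 by the method of Pinsker (1980).

Known rates for score estimation now also become results about regression.

**Example 1** (Lipschitz scores). Consider positive densities with a fixed sub-Gaussian parameter and a fixed, sufficiently large bound on the Lipschitz constant of $\psi$. Wibisono, Wu and Yang (2024) showed that the minimax value of $E\int(\hat\psi-\psi)^2f$ is $n^{-2/5}$ up to logarithmic factors.

Since $E\psi=0$, the fourth moments of the scores are bounded. The identity $q''=q(\psi^2/4-\psi'/2)$ then places the family in some $\mathcal S(1,B)$. Hence $nD_n^*$ is of order $n^{3/5}$, up to logarithmic factors.

**Example 2** (Normal mixtures). Let $\epsilon=\mu+N$, where $N$ is standard normal and $\mu$ is independent of $N$, with an arbitrary distribution on $[-A,A]$ for a fixed $A>0$. Tweedie's formula gives $\psi(x)=x-E(\mu\mid\epsilon=x)$. The scores are uniformly Lipschitz, so the family lies in some $\mathcal S(1,B)$.

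The same formula shows that $E\int(\hat\psi-\psi)^2f$ is the empirical Bayes regret of the rule $x-\hat\psi(x)$. The minimax regret is of order $n^{-1}(\log n/\log\log n)^2$. The lower bound is due to Polyanskiy and Wu (2021) and the upper bound to Chen and Wu (2026). Therefore
$$
nD_n^*\asymp\Big(\frac{\log n}{\log\log n}\Big)^2 .
$$

### 4.2 Parametric families of errors

Suppose that $\{f_\theta\}\subset\mathcal S(1,B)$ and $\int(\psi_{\theta'}-\psi_\theta)^2f_\theta\le C|\theta'-\theta|^2$. Suppose also that an estimator taking values in the parameter set has mean squared error $O(1/n)$ uniformly. The plug-in score then has risk $O(1/n)$, so $nD_n^*=O(1)$.

**Example 3** (Gumbel errors). These conditions hold for the Gumbel family used by Kim (2023) when its scale lies in a compact subset of $(0,\infty)$. The scale can be estimated from the sample variance.

## 5 Discussion

The advantage of a correct parametric error model over a nonparametric one can be counted in observations. For $\alpha=1$, the number lost is $n$ times the relative risk for the score, up to a factor tending to one and a bounded additive term. It is bounded for a regular parametric family, grows slightly more slowly than $\log^2n$ for normal mixtures with bounded means, and is of order $n^{3/(2s+1)}$ when only $s$ derivatives are available.

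Theorem 3 holds at all densities simultaneously. A score estimator that adapts between parametric and nonparametric families therefore gives a regression estimator with the same adaptation. Lower bounds on such adaptation transfer as well.

The results concern linear regression with random covariates whose mean and covariance are known, as in a randomized experiment. The upper bound also assumes bounded covariates and fixed dimension. I have not treated nonlinear mean functions, and the additive term leaves the value of a bounded deficiency undetermined.

## Supporting Information

### S1 Proof of Theorem 1

Draw $\beta$, independently of the covariates and errors, from the density $\lambda(\beta)=\prod_j\cos^2(\pi\beta_j/2)$ on $\Theta$. Its score $\ell=\nabla\log\lambda(\beta)$ satisfies $E|\ell|^2=k\pi^2$. Put $U=\hat\beta-\beta$ and define
$$
a_i(e)=\frac nk\,E\big(U^{T}X_i\mid\boldsymbol\epsilon=e\big).
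$$
This is an integral over $\beta$ and the covariates with $e$ held fixed, so it does not depend on $f$. Set $a(e)=0$ if the corresponding integral of $|U|^2$ is infinite. We may assume that $D_n(\hat\beta,f)<\infty$.

Integrate by parts in each $\beta_j$, with the data held fixed. This gives the van Trees identity (Gill and Levit, 1995),
$$
E\Big[U^{T}\Big\{\sum_iX_i\psi(\epsilon_i)+\ell\Big\}\Big]=k .
$$
With $b=E(U^{T}\ell)/k$, it becomes
$$
E\,n^{-1}\sum_i a_i\psi(\epsilon_i)=1-b .
$$

Conditionally on $\boldsymbol\epsilon$, the random vectors $X_1/\sqrt k,\dots,X_n/\sqrt k$ and $\ell/(\pi\sqrt k)$ are orthonormal. The inequalities of Bessel and Jensen give
$$
E|U|^2\ge\frac kn E\|a\|_n^2+\frac{kb^2}{\pi^2}.
$$
Since $(nI/k)E|U|^2\le1+D_n$, we obtain
$$
r_n(a,f)=I\,E\|a\|_n^2-2(1-b)+1\le D_n+2b-\frac{nIb^2}{\pi^2}\le D_n+\frac{\pi^2}{nI}.\qquad\square
$$

### S2 Moment bounds and a local expansion

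Put $\psi^\circ=\psi1\{|\psi|\le\sqrt n\}$ and $S^\circ=n^{-1/2}\sum X_i\psi^\circ(\epsilon_i)$.

**Lemma 1.** *For $f\in\mathcal S$, $u\in\mathbb R$ and $t>0$,*
$$
\|q(\cdot+u)-q-uq'\|\le B|u|^{1+\alpha},\qquad 1/B\le I\le4(B+2)^2,
\tag{3}
$$
$$
E[\psi^2;|\psi|>t]\le Ct^{-2\alpha},\qquad E(\psi^\circ)^4\le Cn^{1-\alpha}.
\tag{4}
$$
*Consequently $P(\max_i|\psi(\epsilon_i)|>\sqrt n)+E|S-S^\circ|^2\le Cn^{-\alpha}$ and $E|S^\circ|^4\le C$.*

*Proof.* Integrating (2) gives the first inequality in (3). Taking $u=1$ bounds $I=4\|q'\|^2$ from above. The lower bound follows from $I\operatorname{Var}(\epsilon)\ge1$.

Where $|\psi|>t$, one of the choices $u=\pm4/t$ gives $uq'<-2q$. For that choice, $q(\cdot+u)\ge0$ implies
$$
q(\cdot+u)-q-uq'\ge|uq'|/2 .
$$
Squaring, integrating and using (3) proves the tail bound in (4). For $\alpha<1$, multiply the tail bound by $2t$ and integrate over $(0,\sqrt n)$ to obtain the fourth-moment bound.

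For $\alpha=1$, we use the argument of Lions and Villani (1995). For $\delta>0$, integration by parts gives
$$
\int\frac{q'^4}{(q+\delta)^2}=3\int\frac{q'^2q''}{q+\delta}.
$$
By Cauchy–Schwarz, the left side is at most $9\|q''\|^2$. Letting $\delta\downarrow0$ bounds $E\psi^4$.

The consequences follow from (4), independence and $EX=0$. $\square$

For the next lemma take $\beta=0$, and define
$$
S(z)=n^{-1/2}\sum_iX_i\psi\{e_i(z)\},\qquad \Lambda(z)=\sum_i\log\frac{f\{e_i(z)\}}{f(\epsilon_i)},
$$
$$
\Delta(z)=\min\Big\{1,\ \Big|z+\frac{S(z)-S}{I}\Big|+\Big|\Lambda(z)-z^{T}S+\frac{I|z|^2}2\Big|\Big\}.
$$

**Lemma 2.** *For all $z\in\mathbb R^k$ and $f\in\mathcal S$,*
$$
E\big[e^{|S^\circ|/\sqrt k}\Delta(z)^2\big]\le C(1+|z|)^Cn^{-\alpha}.
$$

*Proof.* In this proof, $\lesssim$ and $O(\cdot)$ hide factors $C(1+|z|)^C$. For one observation, write $\psi=\psi(\epsilon)$ and put
$$
u=\frac{X^{T}z}{\sqrt n},\qquad
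\xi=\frac{q(\epsilon-u)}{q(\epsilon)}-1=\frac{u\psi}2+\rho,\qquad
\nu=-2\,\frac{q'(\epsilon-u)-q'(\epsilon)}{q(\epsilon)} .
$$
By (2) and (3),
$$
E\rho^2\lesssim n^{-1-\alpha},\qquad E\xi^2\lesssim n^{-1},\qquad E\nu^2\lesssim n^{-\alpha}.
$$

Let $G=\{|\psi|\le\sqrt n,\ |\xi|\le1/2\}$. If $|\xi|>1/2$, then $|\rho|>1/4$ or $|u\psi|>1/2$. On $G$ we have $|\rho|\lesssim1$. Together with (4), these facts give
$$
P(G^c)+E[\xi^2;G^c]+E[\xi^4;G]\lesssim n^{-1-\alpha},\qquad
E[\psi^2;G^c]+E[\psi^2\xi^2;G]\lesssim n^{-\alpha}.
\tag{5}
$$

Consider the three variables
$$
\zeta_1=\Big\{2\log(1+\xi)-u\psi+\frac{I|z|^2}{2n}\Big\}1_G,\qquad
\zeta_2=\Big\{\frac{X(\psi(\epsilon-u)-\psi)}{I\sqrt n}+\frac zn\Big\}1_G,\qquad
\zeta_3=1_{G^c}.
$$
We claim that each satisfies
$$
E|\zeta|^2\lesssim n^{-1-\alpha},\qquad |E\zeta|\lesssim n^{-1-\alpha/2}.
\tag{6}
$$
For $\zeta_3$, this is contained in (5).

For $\zeta_1$, we have $2\log(1+\xi)-u\psi=2\rho-\xi^2+O(|\xi|^3)$ on $G$, which gives the second-moment bound. Cauchy–Schwarz and (5) bound $E[|\xi|^3;G]$, $E[|\rho|;G^c]$ and $E[\xi^2;G^c]$ by $O(n^{-1-\alpha/2})$. By (3),
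$$
2E\rho=2E\xi=-E\|q(\cdot-u)-q\|^2=-\frac{I|z|^2}{4n}+O(n^{-1-\alpha/2}),
$$
and $E\xi^2=I|z|^2/(4n)+O(n^{-1-\alpha/2})$. The leading terms of $E\zeta_1$ cancel, which proves (6).

For $\zeta_2$, we have on $G$
$$
\psi(\epsilon-u)-\psi=\frac{\nu-\psi\xi}{1+\xi}.
$$
The second-moment bound follows from (5). By Cauchy–Schwarz, removing first the denominator and then the factor $1_G$ changes this variable by $O(n^{-(1+\alpha)/2})$ in $L^1$. Moreover, (3) gives
$$
E(\nu\mid X)=-2\int q'\{q(\cdot+u)-q\}=-\frac{uI}2+O(|u|^{1+\alpha}),
$$
$$
E(\psi\xi\mid X)=\frac{uI}2+O(|u|^{1+\alpha}).
$$
Since $E(Xu)=z/\sqrt n$, the leading terms of $E\zeta_2$ also cancel.

Finally, let $v$ be a signed coordinate vector and put $y=\exp(v^{T}X\psi^\circ/\sqrt n)$. Uniformly in $z$,
$$
y\le C,\qquad E(y-1)^2\le C/n,\qquad 1\le Ey\le1+C/n .
$$
By Cauchy–Schwarz, (6) remains true when the law of one observation is tilted by $y/Ey$. The observations are still independent under the product tilt, and $(Ey)^n\le C$. Thus
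$$
E\Big[e^{v^{T}S^\circ}\Big|\sum_i\zeta_{j,i}\Big|^2\Big]\lesssim n\cdot n^{-1-\alpha}+n^2\cdot n^{-2-\alpha}\lesssim n^{-\alpha}.
$$
The lemma follows from $\Delta(z)\le\sum_{j=1}^3|\sum_i\zeta_{j,i}|$ and $e^{|S^\circ|/\sqrt k}\le\sum_ve^{v^{T}S^\circ}$. $\square$

### S3 Proof of Proposition 1

We use Hoeffding's inequality in Hilbert space (Pinelis, 1994). A sum of $n$ independent centered elements of norm at most $b$ has norm above $tb\sqrt n$ with probability at most $2e^{-t^2/2}$. It suffices to consider large $n$.

*A smooth approximation of the score.* Let $\sigma=n^{-1/100}$ and $\delta=\sigma^{\alpha/8}$. With $\phi_\sigma$ the $N(0,\sigma^2)$ density, put
$$
p=f*\phi_\sigma,\qquad g=-\frac{p'}{p+\delta}.
$$
The functions $q$ are uniformly bounded and Hölder continuous of order $1/2$, and $f'=2qq'$. Hence $\|p'-f'\|+\|p-f\|_\infty\le C\sigma^{\alpha/2}$. It follows that $g$ is within $C\sigma^{\alpha/4}$ of $-f'/(f+\delta)$ in $L^2(f)$.

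The latter function differs from $\psi$ by $\psi\delta/(f+\delta)$. Chebyshev's inequality gives
$$
E\frac{\delta^2}{\{f(\epsilon)+\delta\}^2}\le\int\min(f,\delta)\le C\delta^{2/3}.
$$
Split at $|\psi|=\delta^{-1/6}$ and use (4). For some $c=c(\alpha)\in(0,0.01)$, we obtain
$$
\|g-\psi\|_{L^2(f)}\le Cn^{-2c}.
\tag{7}
$$
In particular, $Eg^2$ and $Eg'=E(g\psi)$ both equal $I+O(n^{-2c})$.

*An initial estimator.* Fix an odd integer $N\ge8/c$ and divide the sample into $N$ nearly equal blocks. Let $\mathcal E$ be the event that, in every block, the sample covariance matrix of $X$ has smallest eigenvalue at least $1/2$. Hoeffding's inequality gives the stated bound on $P(\mathcal E^c)$. All events below are intersected with $\mathcal E$.

Let $\bar\beta$ be the coordinatewise median of the blockwise least squares slopes, fitted with an intercept. Given the covariates, these slopes are independent and have mean squared error at most $C/n$. Thus $Z=\sqrt n(\bar\beta-\beta)$ satisfies $P(|Z|>t)\le Ct^{-N}$.

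*The pilot.* Put $\bar e_i=Y_i-X_i^{T}\bar\beta$, and define
$$
\hat p=\frac1n\sum_i\phi_\sigma(\cdot-\bar e_i),\qquad \hat g=-\frac{\hat p'}{\hat p+\delta}.
$$
Let $\hat I$ be $n^{-1}\sum\hat g(\bar e_i)^2$ truncated to $[1/B,4(B+2)^2]$, and set
$$
\tilde\beta=\bar\beta+\frac1{n\hat I}\sum_iX_i\hat g(\bar e_i).
$$
These statistics have the required invariance and equivariance.

Outside an exceptional event of probability $O(n^{-8})$, the following bounds hold.

1. $|Z|\le n^c$ and $\|\hat p-p\|_{H^3}\le n^{-0.4}$. The second bound uses Hoeffding's inequality and $\|\phi_\sigma\|_{H^4}\le C\sigma^{-9/2}$.
2. $\|g\|_{H^2}\le Cn^{0.07}$ and $\|\hat g-g\|_{H^2}\le Cn^{-0.33}$. These follow from the quotient rule, item 1 and $\|p\|_{H^3}\le C\sigma^{-2}$.
3. $|n^{-1/2}\sum X_i\varphi(\epsilon_i)|\le n^c\|\varphi\|_{H^1}$ for all $\varphi\in H^1$. This is Hoeffding's inequality in the dual of $H^1$, where point evaluations have bounded norm.
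4. $|n^{-1/2}\sum X_ig(\epsilon_i)|\le n^c$, and the sample averages of $XX^{T}g'(\epsilon)$ and $g(\epsilon)^2$ are within $n^{-0.3}$ of their means. These follow from Bernstein's inequality.

By these bounds and (7), $\hat I=I+O(n^{-2c})$. The $H^2$ norm controls the supremum and the Hölder-$1/2$ constant of the first derivative. Taylor expansion therefore gives
$$
n^{-1/2}\sum_iX_i\hat g(\bar e_i)=n^{-1/2}\sum_iX_ig(\epsilon_i)-IZ+O(n^{-c}).
$$
With $U=n^{-1/2}\sum X_i(g-\psi^\circ)(\epsilon_i)$, it follows that
$$
d=\frac{U-(S-S^\circ)}{I}+O(n^{-c}).
$$

For any fixed $m\ge4$ and large $n$, we then have
$$
(1+|d|^2)1\{|d|>\kappa\}\le C\big(|U|^m+|S-S^\circ|^2\big)
$$
outside the exceptional event. Rosenthal's inequality gives
$$
E|U|^m\le C\big\{\|g-\psi^\circ\|_{L^2(f)}^m+n^{1-m/2}\|g\|_\infty^m+n^{-1}E(\psi^\circ)^4\big\}.
$$
By (4) and (7), this is at most $Cn^{-\alpha}$ if $m$ is large enough. Lemma 1 bounds $E|S-S^\circ|^2$ by the same order.

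On the exceptional event, use
$$
|d|\le|Z|+C\big(n^{0.6}+|S^\circ|+|S-S^\circ|\big).
$$
Cauchy–Schwarz and Lemma 1 show that this event also contributes at most $Cn^{-\alpha}$. $\square$

The same argument with $Z=0$ shows that, when $\hat I$ is computed from the errors themselves,
$$
P(|\hat I/I-1|>\kappa)\le C/n .
\tag{8}
$$

### S4 Proof of Theorem 2

The event $\mathcal E^c$ contributes an exponentially small amount to the risk, because $\Theta$ is bounded. On $\mathcal E$ the estimator is equivariant, so we may take $\beta=0$. Put $\hat z=\sqrt n\hat\beta_a$ and $m=S/I$.

*Reduction to the distance from $m$.* Write $E_z$ for expectation under $\beta=z/\sqrt n$, for any $z\in\mathbb R^k$. Condition on covariates in $\mathcal E$. Then $E_z\hat z=E_0\hat z+z$, and the second moments are locally bounded in $z$.

The model is differentiable in quadratic mean. For a statistic with locally bounded second moment, the derivative of its mean is therefore its covariance with the score (Ibragimov and Has'minskii, 1981, Section I.7). Hence $E(\hat z^{T}S\mid X_1,\dots,X_n)=k$. Since $E|m|^2=k/I$, we get
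$$
E[|\hat z|^2;\mathcal E]\le\frac kI+E[|\hat z-m|^2;\mathcal E]+CP(\mathcal E^c).
\tag{9}
$$

Let $\mathcal G$ be the part of $\mathcal E$ on which
$$
|\tilde z-m|\le\kappa,\qquad|\hat I/I-1|\le\kappa,\qquad\max_i|\psi(\epsilon_i)|\le\sqrt n .
$$
We always have $|\hat z-\tilde z|\le1$. Proposition 1, Lemma 1 and Jensen's inequality therefore give
$$
E[|\hat z-m|^2;\mathcal E]\le\int E\big[w(z)|V(z)-m|^2;\mathcal G\big]\,dz+Cn^{-\alpha}.
\tag{10}
$$

On $\mathcal G$, the point $m$ belongs to the ball used in step (b), so
$$
|V(z)-m|\le\min\{2,\ |z+T(z)-m|\}.
$$
Writing $N(z)=T(z)-S(z)/I$, we obtain
$$
|V(z)-m|^2\le(1+\eta)|N(z)|^2\,1\{\Delta(z)\le\kappa\}+C\Delta(z)^2 .
\tag{11}
$$

*Choice of constants.* Let $\gamma$ be the $N(0,\mathrm{Id}/I)$ density, and put $\gamma_\kappa(x)=\sup_{|y|\le\kappa}\gamma(x+y)$. Choose $M$ large and then $\kappa$ small. By the bounds on $I$ in (3), this can be done uniformly over $\mathcal S$ so that
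$$
w(z)\le(1+\eta)\gamma(z-m)\ \text{ on }\mathcal G,\qquad e^\kappa\int\gamma_\kappa\le1+\eta .
\tag{12}
$$

*The second term of (11).* On $\mathcal G$, the weight $w(z)$ is bounded and vanishes unless $|z|\le M+1+B|S^\circ|$. Therefore
$$
w(z)1_{\mathcal G}\le C\exp\Big(\frac{|S^\circ|}{\sqrt k}-\frac{|z|}{B\sqrt k}\Big).
$$
Lemma 2 now gives $\int E[w(z)\Delta(z)^2;\mathcal G]\,dz\le Cn^{-\alpha}$.

*The first term of (11).* We have the identity
$$
\gamma(z-m)=\gamma(m)\exp\big(z^{T}S-I|z|^2/2\big).
$$
On $\mathcal G\cap\{\Delta(z)\le\kappa\}$, it combines with (12) to give
$$
w(z)\le(1+\eta)e^\kappa\,\gamma_\kappa\{z+S(z)/I\}\,e^{\Lambda(z)} .
$$
Every nonnegative statistic $H$ satisfies $E_0(He^{\Lambda(z)})\le E_zH$. Under $E_z$, the residuals $e(z)$ are the true errors, so $(N(z),S(z))$ has the law that $(N(0),S)$ has under $E_0$. Thus
$$
\begin{aligned}
\int E\big[w(z)|N(z)|^2;\ \mathcal G,\ \Delta(z)\le\kappa\big]\,dz
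&\le(1+\eta)e^\kappa\,E\Big[|N(0)|^2\int\gamma_\kappa(z+m)\,dz\Big]\\
&\le(1+\eta)^2E|N(0)|^2 .
\end{aligned}
$$
The covariates are centered and independent of the errors, so
$$
E|N(0)|^2=kE\|a(\boldsymbol\epsilon)-\boldsymbol\psi/I\|_n^2=\frac kI\,r_n(a,f).
$$
Substitution into (9)–(11) yields $D_n\le(1+\eta)^3r_n+Cn^{-\alpha}$. Since $\eta$ is arbitrary, the theorem follows. $\square$

### S5 Proof of Proposition 2

A score estimator defines a map $b:\mathbb R^n\to\mathbb R^n$ by $b_i(\boldsymbol\epsilon)=\hat\psi(\epsilon_i;\boldsymbol\epsilon_{-i})$. This map satisfies
$$
E\|b-\boldsymbol\psi\|_n^2=I\,R_n(\hat\psi,f).
$$
Conversely, given any map $b$, insert $x$ in position $i$ among the $n-1$ observed errors, evaluate $b_i$, and average over $i$. By Jensen's inequality, the resulting $\hat\psi(x)$ satisfies $I\,R_n\le E\|b-\boldsymbol\psi\|_n^2$. It remains to convert between estimators of the vectors $\boldsymbol\psi$ and $\boldsymbol\psi/I$.

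For $t>0$, define the truncated inversion
$$
J_t(x)=\frac{x}{\max(\|x\|_n^2,\,t)} .
$$
It is bounded by $t^{-1/2}$. It is continuous, and its derivative has norm at most $1/t$ on both sides of the sphere $\|x\|_n^2=t$. Hence it is $1/t$-Lipschitz.

Let $\boldsymbol\psi^\circ=(\psi^\circ(\epsilon_i))_{i\le n}$ and $v=\|\boldsymbol\psi^\circ\|_n^2-I$. By (4), $Ev^2\le Cn^{-\alpha}$. Compute $\hat I$ from the errors, and let
$$
\mathcal H=\{\boldsymbol\psi=\boldsymbol\psi^\circ,\ |v|\le\kappa I,\ |\hat I/I-1|\le\kappa\}.
$$
Since $\|\boldsymbol\psi\|_n^2\le I+1+v^2+\|\boldsymbol\psi-\boldsymbol\psi^\circ\|_n^2$, Lemma 1 and (8) give
$$
E[1+\|\boldsymbol\psi\|_n^2;\mathcal H^c]\le Cn^{-\alpha}.
\tag{13}
$$

Given $a$, take $b=J_t(a)$ with $t=(1-\kappa)^2/\hat I$. On $\mathcal H$ we have $J_t(\boldsymbol\psi/I)=I\boldsymbol\psi/\|\boldsymbol\psi\|_n^2$, and therefore
$$
\|b-\boldsymbol\psi\|_n\le\frac{1+\kappa}{(1-\kappa)^2}\,I\,\|a-\boldsymbol\psi/I\|_n+C|v| .
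$$

Given $b$, take $a=J_t(b)$ with $t=(1-\kappa)^2\hat I$. On $\mathcal H$ we have $J_t(\boldsymbol\psi)=\boldsymbol\psi/\|\boldsymbol\psi\|_n^2$, and therefore
$$
\|a-\boldsymbol\psi/I\|_n\le\frac{\|b-\boldsymbol\psi\|_n}{(1-\kappa)^3I}+C|v| .
$$

Both constructed maps are bounded by $C$ in the norm $\|\cdot\|_n$, so (13) controls their losses on $\mathcal H^c$. Square the last two inequalities, use $(x+y)^2\le(1+\kappa)x^2+(1+1/\kappa)y^2$, and take $\kappa$ small. $\square$

### S6 Proof of Theorem 4

Constants in this section may also depend on $f_0,L,s,Q$. By Sobolev interpolation, there are numbers $\kappa_n\to0$ such that, throughout $\mathcal F_n$,
$$
\|h\|_\infty+\|h'\|_\infty+\|h^{(s-1)}\|\le\kappa_n .
$$
Hence $I(f)\to I(f_0)$ uniformly, and $\mathcal F_n\subset\mathcal S(1,B)$ for a fixed $B$ and all large $n$. Define
$$
W=\left\{\frac{\pi(s+2)(2s+1)Qn}{(s-1)L}\right\}^{1/(2s+1)},\qquad
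A_n=\frac{LW^3}{\pi n}\Big(\frac13-\frac1{s+2}\Big).
$$
Then $A_n\asymp W^{2-2s}$ and $nA_n\to\infty$. By Theorem 3, it suffices to show that the minimax value of $E\int(\hat\psi-\psi)^2f$ is $A_n\{1+o(1)\}$.

Outside $[0,L]$, the score equals the score $\psi_0$ of $f_0$. On $[0,L]$,
$$
\psi=-\frac{f_0'+(\sqrt{f_0})'h+\sqrt{f_0}\,h'}{f_0+\sqrt{f_0}\,h}.
\tag{14}
$$
As $(h,h')\to0$, the partial derivative of this expression in $h'$ is $-\{1+o(1)\}/\sqrt{f_0}$, and its partial derivative in $h$ stays bounded.

Let $(b_j)$ be the real trigonometric orthonormal basis on $[0,L]$, with angular frequencies $\omega_j$. There are $Lt/\pi+O(1)$ frequencies below $t$. Put
$$
\lambda_j=\{1-(\omega_j/W)^{s-1}\}_+ .
$$
All norms below are taken on $[0,L]$.

*Upper bound.* Write $h=\sum\theta_jb_j$, so that $\sum\omega_j^{2s}\theta_j^2\le Q$. Let $\hat\theta_j$ be the sample mean of $1_{[0,L]}b_j/\sqrt{f_0}$ minus $\int_0^Lb_j\sqrt{f_0}$. It is unbiased for $\theta_j$ and has variance at most $\{1+o(1)\}/n$. For $\hat h=\sum\lambda_j\hat\theta_jb_j$,
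$$
\begin{aligned}
E\|\hat h'-h'\|^2
&\le QW^{2-2s}+\{1+o(1)\}\frac{LW^3}{\pi n}\Big(\frac13-\frac2{s+2}+\frac1{2s+1}\Big)\\
&=A_n\{1+o(1)\}.
\end{aligned}
$$
Similarly,
$$
E\|\hat h-h\|^2\le\kappa_n^2W^{2-2s}+CW/n=o(A_n).
$$
Truncate $\hat h$ and $\hat h'$ separately to $[-\kappa_n,\kappa_n]$, which increases neither error. Substituting them in (14) proves the upper bound.

*Lower bound.* Fix a small $\eta>0$. For the indices with $\eta W\le\omega_j<W$, put
$$
\tau_j^2=\frac{(W/\omega_j)^{s-1}-1}{n},\qquad \theta_j=(1-\eta)\tau_j\xi_j .
$$
Here the $\xi_j$ are independent with a smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\eta$. Let $g=\sum\theta_jb_j$. For a smooth cutoff $0\le\chi\le1$ supported in $(0,L)$, set
$$
h=\chi\Big(g-\frac{\int\chi g\sqrt{f_0}}{\int\chi\sqrt{f_0}}\Big).
$$

Throughout the support of this prior, $\|g^{(j)}\|\le CW^{j-s}$ for $0\le j\le s$. Consequently $h$ and $h'$ tend to zero uniformly, $f_0+\sqrt{f_0}\,h$ is a density for large $n$, and
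$$
\|h\|^2=o(A_n),\qquad\|h'\|^2\le CA_n,\qquad\|h^{(s)}\|\le\|g^{(s)}\|+o(1).
$$
The variable $\|g^{(s)}\|^2$ has mean at most $(1-\eta)^2Q+o(1)$ and variance $O(1/W)$. The random density therefore belongs to $\mathcal F_n$ with probability tending to one.

We also have $\sup_xEg'(x)^2\le CA_n$. Choosing $\int_0^L(1-\chi)^2$ sufficiently small ensures that $E\|h'-g'\|^2\le\eta^2A_n$ for large $n$.

Let $\hat\psi$ be any score estimator, and let $\rho_n=\sup_{\mathcal F_n}E\int(\hat\psi-\psi)^2f$. By (14), uniformly over the prior,
$$
\|\sqrt{f_0}(\psi-\psi_0)+h'\|=o(A_n^{1/2}).
$$
Project $-\sqrt{f_0}(\hat\psi-\psi_0)$ onto the orthogonal functions $b_j'$. Truncate each coefficient to the range of $\theta_j$, and call the result $\hat\theta_j$.

The loss $\ell=\sum\omega_j^2(\hat\theta_j-\theta_j)^2$ is always at most $CA_n$, so densities outside $\mathcal F_n$ contribute $o(A_n)$ to its mean. Bessel's inequality and the triangle inequality give
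$$
(E\ell)^{1/2}\le\{1+o(1)\}\rho_n^{1/2}+\{\eta+o(1)\}A_n^{1/2}.
\tag{15}
$$

The Fisher information for $\theta_j$ in one observation is $\int(\partial h/\partial\theta_j)^2f_0/f$. This is at most $1+o(1)$, because $\int\chi b_j\sqrt{f_0}\to0$ uniformly for $\omega_j\ge\eta W$. The van Trees inequality in each coordinate yields
$$
E\ell\ge\sum_{\eta W\le\omega_j<W}\frac{\omega_j^2}{n\{1+o(1)\}+(1+\eta)(1-\eta)^{-2}\tau_j^{-2}} .
$$
Since $(n+\tau_j^{-2})^{-1}=\lambda_j/n$, the right side is at least $\{1-O(\eta)-o(1)\}A_n$. Combine this with (15), let $n\to\infty$, and then let $\eta\downarrow0$. We obtain $\liminf\rho_n/A_n\ge1$. $\square$
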